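\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\mathop{\rm dist}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Lower bounds for methods that query\\ a convex function and its conjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgradient method and its dual, the conditional gradient method, use the same oracle: subgradients of a convex function $f$. We ask how much is gained when the Fenchel conjugate $f^\ast$ can be queried as well. We construct a function that hides information from both oracles at once. It shows that the rates $1/t$ for strongly convex problems and $1/\sqrt{t}$ for convex problems remain optimal. This holds for randomized and parallel algorithms, and even if each query reveals $f$ and $f^\ast$ around a whole subspace. In particular, projecting onto the unit ball of a norm to accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ rounds of calls to the norm and its dual norm. The second oracle does help in one case. For minimization over a Euclidean ball, we find the optimal rate up to a logarithm, and it can be $t^{-3/4}$ when either oracle alone is limited to $t^{-1/2}$.
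\end{abstract}

\section{Introduction}

Large convex problems are usually solved by repeating one cheap operation on their non-smooth part, and the choice of this operation decides the convergence rate. With subgradients, a strongly convex problem is solved at rate $O(1/t)$. Bach~\cite{bach} showed that the subgradient method is a conditional gradient method on the dual problem, and that primal values, dual values and duality gaps all converge at this rate. He also pointed out that faster rates are available if a proximal step can be computed. Between the subgradient and the proximal step lies a natural intermediate assumption: first-order access to both a function and its Fenchel conjugate. The line search and the certificates of~\cite{bach} already evaluate both.

Existing lower bounds do not cover this situation. The order $1/t$ is optimal for algorithms that see subgradients only~\cite{ny,nesterov} or, dually, linear minimizers only~\cite{jaggi,lan}. Such bounds have been extended to randomized and parallel algorithms~\cite{nem94,woodworth,bubeck,diakonikolas}, to oracles that reveal a small ball~\cite{carmon}, and recently to curved sets, arbitrary tie-breaking and weak proximal oracles~\cite{grimmer,pokutta,garber}. The classical instances, however, are identified after a single query to the conjugate (see Section~\ref{sec:examples}). Gradients and conjugate gradients are both allowed in the decentralized lower bounds of~\cite{scaman}, but there the difficulty comes from splitting a quadratic function among several machines. The two oracles can also simulate each other at a cost polynomial in the dimension~\cite{gls}, which says nothing about dimension-free rates.

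This paper has three results: (a) a convex function that releases information slowly through its own values and through those of its conjugate, (b) as a consequence, the optimality of the rates of~\cite{bach} among algorithms that query both sides, and (c) in Appendix~\ref{app:nonstrongly}, a constrained problem for which two oracles are polynomially better than either one, with bounds that match up to a logarithm.

Throughout, $\|\cdot\|$ is the Euclidean norm. We take the problem of~\cite{bach} with the identity as linear map, which is enough for lower bounds:
\begin{equation}
\label{eq:problem}
\min_{x \in \rb^p} \ g_{\rm primal}(x) = h(x) + f(x), \qquad\quad
\max_{y \in \rb^p} \ g_{\rm dual}(y) = -h^\ast(-y) - f^\ast(y).
\end{equation}
We write ${\rm gap}(x,y) = g_{\rm primal}(x) - g_{\rm dual}(y)$. The function $h$ is closed, proper, convex and \emph{known}, so that every operation on it is free. The convex function $f$ is unknown and belongs to the class $\F(B,D)$ defined by two conditions:
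\begin{itemize}
\item[--] \emph{Bounded primal answers}: $f$ is $B$-Lipschitz-continuous on $\rb^p$, as in~\cite{bach}.
\item[--] \emph{Bounded dual answers}: if $\|y\| \leqslant B/2$, then $\partial f^\ast(y) = \arg\min_x \{ f(x) - y^\top x\}$ contains a point of norm at most $D$. This makes the conjugate a usable oracle. Since it shrinks the class, it only strengthens the lower bounds.
\end{itemize}

Our upper bounds use weak oracles and our lower bounds allow a much stronger one:
\begin{itemize}
\item[--] \emph{Calls}: a primal call returns an element of $\partial f(x)$. A dual call, for $\|y\| \leqslant B/2$, returns an element of $\partial f^\ast(y)$ of norm at most $D$.
\item[--] \emph{Rounds}: in an $(M,m,\eta)$-round, the algorithm names $M$ linear subspaces of dimension at most $m$. For each of these subspaces $V$, it receives the \emph{whole restriction} of $f$ to $\{x : \dist(x,V) \leqslant \eta D\}$ and of $f^\ast$ to $\{y : \dist(y,V) \leqslant \eta B\}$.
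\end{itemize}
The queries and the output of an algorithm are arbitrary measurable functions of earlier answers and of a random seed. We make no linear span assumption.

Our aim is to prove the following optimal worst-case errors after $t$ steps, in high dimension. Here $I_K$ is the indicator function of a set $K$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
Known term $h$ & Optimal error & \\ \hline
$\frac{\mu}{2}\|x\|^2$ & $\min\{B^2/\mu,\ \mu D^2\}/t$ & Prop.~\ref{prop:strong} \\
$I_K$, $K$ a ball of radius $D$ in a subspace & $BD/\sqrt{t}$ & Prop.~\ref{prop:section} \\
$I_K$, $K$ a full ball of radius $\delta \leqslant D/4$ & $\min\{B\delta/\sqrt{t},\ BD/t\}$, up to $\log t$ & Prop.~\ref{prop:ball}
\end{tabular}
\end{center}

\section{Examples}
\label{sec:examples}

We list some operations that fit in one round. None of them can therefore improve the rates above in the black-box setting.

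\subsection{Primal operations}
\begin{itemize}
\item[--] \emph{Local information}: values, full subdifferentials and all existing derivatives of $f$ at $M$ points. The lower bounds thus do not depend on how ties are broken. The dimension we need grows only as $\log M$.
\item[--] \emph{Subspace search}: exact minimization of $g_{\rm primal}$ over an affine subspace of dimension $m-1$.
\item[--] \emph{Short proximal steps}: the minimizer of $f(x) + \frac{1}{2\gamma}\|x-w\|^2$ is within $\gamma B$ of $w$. It is therefore available if $\gamma \leqslant \eta D/B$.
\end{itemize}

\subsection{Dual operations}
\begin{itemize}
\item[--] \emph{Unregularized solver}: computing $\partial f^\ast(y)$ means minimizing $f(x) - y^\top x$ exactly over all of $\rb^p$. If $f$ is an empirical risk, this is a perfect solver for the unregularized problem and for its linear perturbations.
\item[--] \emph{Line search and simplicial methods}: exact maximization of $g_{\rm dual}$, with the true $f^\ast$, over the convex hull of $m$ points.
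\item[--] \emph{Dual norms}: the conjugate of $\frac12\Omega^2$, for a norm $\Omega$, is half the square of the dual norm $\Omega^\ast$. The two oracles are then separation from the unit ball and linear optimization over it. Grimmer and Liu~\cite{grimmer} ask how the complexities of these two models are related. Linear optimization reduces to projection~\cite{woodstock}, and Prop.~\ref{prop:norm} gives the cost of the converse when both oracles are at hand.
\end{itemize}

Dual operations defeat the classical hard function $f(x) = \max_k \{v_k^\top x - k\tau\}$, where $\tau>0$ and the vectors $v_k$ are hidden and orthonormal. A query at $x=0$ returns $v_1$. The set $\partial f^\ast(v_1)$ is the polyhedron on which the first piece is active, and its facets give away all the other $v_k$.

\section{A function that is hard on both sides}
\label{sec:construction}

The classical function is built by repeatedly taking a maximum with a new piece. We also do this, but we apply the maximum to the function and to its conjugate in turn. Hidden orthonormal directions and decreasing offsets are due to Nemirovski and Yudin~\cite{ny,nem94}. Perturbations of a Euclidean ball are also the usual source of lower bounds for volume computation~\cite{barany}. To our knowledge, the alternating recursion and Prop.~\ref{prop:chain} are new.

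\paragraph{Construction}
Fix an integer $T \geqslant 4$ and $s \in (0,1/\sqrt{T}]$, and let $N = 2T$ and $\tau = s/(4N)$. Let $v_1,\dots,v_N$ be orthonormal. We denote by $P_k$ the orthogonal projector onto ${\rm span}(v_k,\dots,v_N)$, and by $Q_k$ the one onto $\{v_1,\dots,v_k\}^\perp$, with $Q_0$ the identity. For $1 \leqslant k \leqslant N$, let
$$
b_k = \frac{s}{2} - k\tau, \qquad c_k = -s \sum_{j<k,\ k-j \text{ odd}} v_j, \qquad
\varphi_k(x) = b_k + c_k^\top x + (v_k^\top x + \tau)_+ + \frac14 \|Q_k x\|^2 .
$$
Then $b_k \geqslant s/4$, $\varphi_k(0) = b_k + \tau \leqslant 1/4$ and $\|c_k\| \leqslant s\sqrt{T} \leqslant 1$. Starting from $g_0(x) = \frac12\|x\|^2$, define closed proper convex functions by
\begin{equation}
\label{eq:recursion}
\left\{
\begin{array}{ll}
g_k = \max\{ g_{k-1}, \varphi_k\} & \text{if $k$ is even},\\[.15cm]
g_k^\ast = \max\{ g_{k-1}^\ast, \varphi_k\} & \text{if $k$ is odd}.
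\end{array}\right.
\end{equation}
The function $g_k$ depends on $v_1,\dots,v_k$ and not on the later vectors.

The mechanism is as follows. After an even step, $g_k(x) \geqslant s/4 + c_k^\top x$ everywhere. After an odd step, $g_k(c_k) \leqslant -s/4$. If $s$ is a small multiple of $1/T$, then $\|c_k\|^2$ is small compared with $s$, and the minimum of $g_k + \frac12\|\cdot\|^2$ changes sign at every step. The hinge in $\varphi_k$ conceals the later changes from anyone who does not know $v_k$. The quadratic term stops conjugation from amplifying small components along unknown directions.

\paragraph{Persistence of Fenchel pairs}
Let $y \in \partial g_k(x)$, and suppose that
\begin{equation}
\label{eq:persist}
\varphi_j(x) \leqslant g_k(x) \ \text{ for all even } j>k, \qquad
\varphi_j(y) \leqslant g_k^\ast(y) \ \text{ for all odd } j>k.
\end{equation}
Then, for all $\ell \geqslant k$, we have $y \in \partial g_\ell(x)$, $g_\ell(x) = g_k(x)$ and $g_\ell^\ast(y) = g_k^\ast(y)$. This follows by induction on $\ell$. If $\ell$ is even, then $g_\ell \geqslant g_{\ell-1}$ with equality at $x$. Hence $y$ remains a subgradient at $x$, and $g_\ell^\ast(y) = x^\top y - g_\ell(x)$ is unchanged. If $\ell$ is odd, the same argument applies to $g_\ell^\ast$ at $y$.

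\begin{proposition}[Shape of the construction]
\label{prop:shape}
For all $k \in \{0,\dots,N\}$:
\begin{itemize}
\item[(a)] The functions $g_k$ and $g_k^\ast$ are finite and are at most $1/4$ at the origin. If $\|x\| \geqslant 3$, then $g_k(x) = g_k^\ast(x) = \frac12\|x\|^2$ and $x \in \partial g_k(x)$.
\item[(b)] On the closed ball of radius $3$, all subgradients of $g_k$ and $g_k^\ast$ have norm at most $3$.
\item[(c)] If $y \in \partial g_k(x)$, then $Q_k y = \kappa\, Q_k x$ for some $\kappa \in [1/2,2]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $a = \|x - Q_j x\|$. Since $\|c_j + v_j\| \leqslant \sqrt{2}$, we have
$$
\varphi_j(x) \leqslant \frac14 + \sqrt{2}\,a + \frac{\|x\|^2 - a^2}{4} \leqslant \frac94 + \frac{\|x\|^2}{4},
$$
which is at most $\frac12\|x\|^2$ when $\|x\| \geqslant 3$. For such $x$, the pair $(x,x)$ satisfies Eq.~(\ref{eq:persist}) with $k=0$, and so it persists. Finiteness inside the ball follows by convexity. Each step of Eq.~(\ref{eq:recursion}) replaces one of the two functions by its maximum with $\varphi_k$ and can only lower the other, which gives the bound at the origin.

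(b) If $y \in \partial g_k(x)$ and $\|y\|>3$, then $x \in \partial g_k^\ast(y) = \{y\}$ by (a), so that $\|x\|>3$. The same holds with $g_k$ and $g_k^\ast$ exchanged.

(c) The claim is true for $k=0$ and is symmetric in $x$ and $y$, so it suffices to treat an even step. A subgradient of $g_k$ at $x$ is a convex combination of some $y' \in \partial g_{k-1}(x)$ and some $y'' \in \partial \varphi_k(x)$. By induction and $Q_k Q_{k-1} = Q_k$, we have $Q_k y' = \kappa' Q_k x$ with $\kappa' \in [1/2,2]$. Moreover $Q_k y'' = \frac12 Q_k x$.
\end{proof}

The next proposition is the key property. At a point nearly orthogonal to $v_k,\dots,v_N$, the steps after the $k$-th leave no trace.

\begin{proposition}[Two-sided chain property]
\label{prop:chain}
Assume that (a) $2 \leqslant k \leqslant \ell \leqslant N$ and (b) $\|P_k x\| \leqslant \tau/4$. Then $g_\ell(x) = g_k(x)$ if $k$ is even, and $g_\ell^\ast(x) = g_k^\ast(x)$ if $k$ is odd.
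\end{proposition}

\begin{proof}
We first compare two pieces whose indices $i<j$ have the same parity. We have $b_j \leqslant b_i - 2\tau$ and $\|Q_j z\| \leqslant \|Q_i z\|$. The vectors $c_j - c_i$ and $v_j$ lie in the range of $P_{i+1}$ and have norm at most one. Thus $\varphi_j(z) - \varphi_i(z) \leqslant -\tau + 2\|P_{i+1}z\|$, and
\begin{equation}
\label{eq:compare}
\|P_{i+1} z\| \leqslant \tau/2 \quad \Longrightarrow \quad \varphi_j(z) \leqslant \varphi_i(z).
\end{equation}

Let $k$ be even; for odd $k$, exchange the parities and exchange all the functions $g_i$ with their conjugates. It is enough to find $y \in \partial g_k(x)$ that satisfies Eq.~(\ref{eq:persist}). For even $j>k$, Eq.~(\ref{eq:compare}) gives $\varphi_j(x) \leqslant \varphi_k(x) \leqslant g_k(x)$. For odd $j>k$, we choose $y$ according to which term of the maximum is active.
\begin{itemize}
\item[--] If $g_k(x) = g_{k-1}(x)$, take any $y \in \partial g_{k-1}(x)$. Then $y \in \partial g_k(x)$ and $g_k^\ast(y) = g_{k-1}^\ast(y) \geqslant \varphi_{k-1}(y)$, because $k-1$ is odd. Since $P_k Q_{k-1} = P_k$, Prop.~\ref{prop:shape}(c) gives $\|P_k y\| \leqslant 2\|P_k x\| \leqslant \tau/2$. By Eq.~(\ref{eq:compare}), $\varphi_j(y) \leqslant \varphi_{k-1}(y) \leqslant g_k^\ast(y)$.

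\item[--] If $g_k(x) = \varphi_k(x)$, take $y = \varphi_k'(x) \in \partial g_k(x)$. As $v_k^\top x > -\tau$, this gradient exists and equals $c_k + v_k + \frac12 Q_k x$. Hence
$$
g_k^\ast(y) = x^\top y - \varphi_k(x) = -b_k - \tau + \tfrac14\|Q_k x\|^2 .
$$
Since $j>k$ and $j-k$ is odd, we have $c_j^\top c_k = 0$ and $c_j^\top v_k = -s$. Therefore $c_j^\top y \leqslant -s + \tau/8$. We also have $v_j^\top y = \frac12 v_j^\top x \leqslant \tau/8$ and $Q_j y = \frac12 Q_j x$. This gives
$$
\varphi_j(y) - g_k^\ast(y) \leqslant b_j + b_k - s + \tfrac94 \tau = \big(\tfrac94 - j - k\big)\tau \leqslant 0 .
$$
\end{itemize}
In both cases the pair $(x,y)$ persists, so $g_\ell(x) = g_k(x)$.
\end{proof}

\paragraph{Lipschitz-continuous version}
Let $\bar g_k$ be the conjugate of $g_k^\ast + I_{\{\|y\| \leqslant 3\}}$. Then
\begin{equation}
\label{eq:huber}
\bar g_k(x) = g_k(x) \ \text{ if } \|x\| \leqslant 3, \qquad \bar g_k(x) = 3\|x\| - \tfrac92 \ \text{ if } \|x\| \geqslant 3 .
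\end{equation}
The first identity follows from Prop.~\ref{prop:shape}(b). For the second, let $y = 3x/\|x\|$. Then $y \in \partial g_k^\ast(y)$ and $x-y$ is an outer normal to the ball at $y$, so $y$ attains the maximum that defines $\bar g_k(x)$. Our instances are the rescaled functions
\begin{equation}
\label{eq:instance}
f_k(x) = \frac{BD}{16}\, \bar g_k\Big(\frac{4x}{D}\Big), \qquad \text{with} \qquad f_k^\ast(y) = \frac{BD}{16}\, \bar g_k^\ast\Big(\frac{4y}{B}\Big).
\end{equation}
The function $f_k$ is $(3B/4)$-Lipschitz-continuous, and $\partial f_k^\ast(y)$ contains a point of norm at most $3D/4$ whenever $\|y\| \leqslant 3B/4$. In particular $f_k \in \F(B,D)$.

\section{Lower bounds and extensions}
\label{sec:lower}

From now on, $t \geqslant 2$ is the number of rounds and $T = t+2$. We fix two orthogonal subspaces $E_0, E_1 \subset \rb^p$ of dimension $n$, which the algorithm may know. We choose $v_k \in E_0$ for even $k$ and $v_k \in E_1$ for odd $k$. The required dimension is
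$$
n_0(N,M,m,\eta) = N + \big\lceil 2mN\eta^{-2} \log(10\, mMN^2) \big\rceil .
$$

\paragraph{General regularizers}
The same instances work for every $h$, which enters only through
$$
\omega(\theta) = \sup\big\{ h(x) + h^\ast(-y) \ : \ x \in E_0,\ \|x\| \leqslant \theta D,\ y \in E_1,\ \|y\| \leqslant \theta B \big\}.
$$

\begin{proposition}[Lower bound with both oracles]
\label{prop:general}
Assume that (a) $\theta \in (0,1/4]$ and $\omega(\theta)$ is finite, (b) $\eta = \theta/(64\,T^{3/2})$, and (c) $n \geqslant n_0(2T,M,m,\eta)$. For every randomized algorithm that uses $t$ rounds of type $(M,m,\eta)$, there is a function $f \in \F(B,D)$ of the form of Eq.~(\ref{eq:instance}) such that, with probability at least $9/10$, the output $x$ satisfies
$$
g_{\rm primal}(x) - \inf g_{\rm primal} \ \geqslant \ \frac{\theta BD}{8\sqrt{T}} - \omega(\theta).
$$
The same holds for $\sup g_{\rm dual} - g_{\rm dual}(y)$ if the algorithm outputs a dual point $y$. For deterministic algorithms, $n \geqslant mMt + 2T$ is enough.
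\end{proposition}

\begin{proof}
Take $s = 4\theta/\sqrt{T}$, so that $N = 2t+4$ and $\eta = \tau/32$. We use $f = f_\ell$, with $\ell = N-1$ for the primal statement and $\ell = N$ for the dual statement. After rescaling, the answer for a subspace $V$ consists of the values of $\bar g_\ell$ and $\bar g_\ell^\ast$ at all points $z$ with $\dist(z,V) \leqslant 4\eta$.

Let $\Pi_V$ be the orthogonal projector onto $V$. Let $1 \leqslant u \leqslant t$, and suppose that the operator norm $\|P_{2u}\Pi_V\|$ is at most $\eta$. At points with $\|z\|>3$, the values do not depend on the vectors $v_k$. At the other points of the answer,
$$
\|P_{2u+1} z\| \leqslant \|P_{2u} z\| \leqslant \|P_{2u}\Pi_V z\| + \|z - \Pi_V z\| \leqslant 7\eta \leqslant \tau/4,
$$
and Prop.~\ref{prop:chain} gives $g_\ell(z) = g_{2u}(z)$ and $g_\ell^\ast(z) = g_{2u+1}^\ast(z)$. The answer is thus a function of $V$ and $v_1,\dots,v_{2u+1}$. Lemma~\ref{lemma:hide}, stated at the end of this section, now provides vectors $v_1,\dots,v_N$ for which the rescaled output $z$ satisfies $\|P_{N-2}z\| \leqslant \eta\|z\|$ with probability at least $9/10$. We work on this event.

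Let $\ell = N-1$. If $\|z\| \leqslant 3$, Prop.~\ref{prop:chain} gives $g_{N-1}(z) = g_{N-2}(z) \geqslant \varphi_{N-2}(z)$. On the other hand, $g_{N-1}^\ast(y) \geqslant \varphi_{N-1}(y) \geqslant s/4 + c_{N-1}^\top y$ for all $y$. Therefore
\begin{equation}
\label{eq:two}
\bar g_{N-1}(z) \geqslant \frac{s}{4} + c_{N-2}^\top z \qquad \text{and} \qquad \bar g_{N-1}(c_{N-1}) \leqslant -\frac{s}{4}.
\end{equation}
The first inequality also holds if $\|z\|>3$, since then $3\|z\| - \frac92 \geqslant \frac18 + \|z\|$. Let $\hat x = \frac{D}{4}c_{N-1} \in E_0$ and $\hat y = \frac{B}{4}c_{N-2} \in E_1$. Their norms are at most $\theta D$ and $\theta B$. Undoing the scaling in Eq.~(\ref{eq:two}), we get
$$
g_{\rm primal}(x) - g_{\rm primal}(\hat x) \geqslant \frac{BDs}{32} + \hat y^\top x + h(x) - h(\hat x) \geqslant \frac{\theta BD}{8\sqrt{T}} - h^\ast(-\hat y) - h(\hat x).
$$

For $\ell = N$, the same argument gives $\bar g_N^\ast(z) \geqslant s/4 + c_{N-1}^\top z$ and $\bar g_N^\ast(c_N) \leqslant -s/4$. With the same $\hat x$ and with $\hat y = \frac{B}{4}c_N \in E_1$, we get
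$$
g_{\rm dual}(\hat y) - g_{\rm dual}(y) \geqslant \frac{BDs}{32} + \hat x^\top y + h^\ast(-y) - h^\ast(-\hat y) \geqslant \frac{\theta BD}{8\sqrt{T}} - h(\hat x) - h^\ast(-\hat y).
$$
In both cases $h(\hat x) + h^\ast(-\hat y) \leqslant \omega(\theta)$.
\end{proof}

\paragraph{Strongly convex case}
For $h = \frac{\mu}{2}\|\cdot\|^2$, solving Eq.~(\ref{eq:problem}) amounts to computing one proximal step of $f$. The algorithm of~\cite{bach} can be run on $f$ or on $f^\ast$ (see~\cite{pena} for a symmetric presentation). No combination of the two oracles improves on the better of these two runs by more than a constant factor.

\begin{proposition}[Optimal rate in the strongly convex case]
\label{prop:strong}
Let $h = \frac{\mu}{2}\|\cdot\|^2$, $\Gamma = \min\{B^2/\mu, \mu D^2\}$ and $\Lambda = B^2/\mu + \mu D^2$.
\begin{itemize}
\item[(a)] With $\eta = BD/(512\,\Lambda T^2)$ and $p \geqslant 2n_0(2T,M,m,\eta)$, the primal and dual conclusions of Prop.~\ref{prop:general} hold with the lower bound $\displaystyle \frac{\Gamma}{256\,(t+2)}$.
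\item[(b)] For every $f \in \F(B,D)$, $t$ calls of a single type give $\displaystyle {\rm gap}(x_t,y_t) \leqslant \frac{\min\{32\,\Gamma,\ 16\,BD\}}{t+1}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Here $\omega(\theta) = \theta^2\Lambda/2$. Take $\theta = BD/(8\sqrt{T}\Lambda)$, which is less than $1/4$ because $\Lambda \geqslant 2BD$. The bound of Prop.~\ref{prop:general} becomes $B^2D^2/(128\,T\Lambda) \geqslant \Gamma/(256\,T)$.

(b) This is the argument of~\cite{bach}, which we recall. Start from $x_0 = y_0 = 0$ and let $(x_u,y_u) = (1-\rho_u)(x_{u-1},y_{u-1}) + \rho_u(\bar x,\bar y)$, where $\rho_u = 2/(u+1)$ and $\bar y \in \partial f(\bar x)$. We have ${\rm gap}(\bar x,\bar y) = \frac{1}{2\mu}\|\mu \bar x + \bar y\|^2$. By strong convexity, $G_u = {\rm gap}(x_u,y_u)$ satisfies
$$
G_u \leqslant (1-\rho_u)G_{u-1} + \frac{\rho_u}{2\mu}\|\mu\bar x + \bar y\|^2 - \rho_u(1-\rho_u)\Big[\frac{\mu}{2}\|\bar x - x_{u-1}\|^2 + \frac{1}{2\mu}\|\bar y - y_{u-1}\|^2\Big].
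$$
If $\mu D > B/2$, always make a primal call at $\bar x = -y_{u-1}/\mu$, and set $\Gamma' = B^2/\mu$. Otherwise, always make a dual call at $\bar y = -\mu x_{u-1}$, which is allowed since $\|x_{u-1}\| \leqslant D$, and set $\Gamma' = \mu D^2$. In both cases $G_u \leqslant (1-\rho_u)G_{u-1} + 2\rho_u^2\Gamma'$. Multiplying by $u(u+1)$ and summing gives $G_t \leqslant 8\Gamma'/(t+1)$. Finally, $\Gamma' \leqslant \min\{4\Gamma, 2BD\}$.
\end{proof}

For $D = B/\mu$, the lower bound is $B^2/(256\mu(t+2))$, while \cite[Prop.~1]{bach} achieves $4B^2/(\mu(t+1))$ with subgradients alone. In this case $\eta = 1/(1024\,T^2)$, and dimension $p = O(mt^5\log(mMt))$ is enough.

\paragraph{Width of the neighborhoods}
The order $1/t^2$ of $\eta$ is the largest possible, up to logarithmic factors. To see this, let $D = B/\mu$ and $\eta<1$, and consider the Moreau envelope $F(w) = \min_x \{f(x) + \frac{\mu}{2\eta}\|x-w\|^2\}$. Its gradient requires one short proximal step, hence one round. If $x_\ast$ is the primal solution, then $\|x_\ast\| \leqslant D$ and $F'((1-\eta)x_\ast) = -\mu x_\ast$. Thus $(1-\eta)x_\ast$ minimizes $F + \frac{\mu}{2(1-\eta)}\|\cdot\|^2$, whose condition number is at most $1/\eta$. The accelerated gradient method~\cite[Section 2.2]{nesterov} then gives $\|x_t - x_\ast\|^2 \leqslant 2\eta^{-1}e^{-t\sqrt{\eta}}D^2$. For $\eta = (6\log t/t)^2$, the primal error is $O(BD/t^2)$.

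\paragraph{Norms and dual norms}
The construction also applies to convex bodies. In the next statement, a round returns the values and the full subdifferentials of $\Omega$ and $\Omega^\ast$ at $M$ nonzero points. We write $\rb^{2n} = E_0 \oplus E_1$, and points of $\rb^{2n+1}$ as $(x,\xi)$ with $\xi \in \rb$.

\begin{proposition}[Projection from a norm and its dual norm]
\label{prop:norm}
Assume that $n \geqslant n_0(2T,M,1,1/(1024\,T^2))$. For each problem below and every randomized algorithm with $t$ rounds, there is a norm $\Omega$ on $\rb^{2n+1}$, with $\frac16\|\cdot\| \leqslant \Omega \leqslant \|\cdot\|$ and unit ball $U$, such that with probability at least $9/10$ the output is infeasible or has error at least
\begin{itemize}
\item[(a)] $1/(17T)$, for the projection problem $\min_{(x,\xi) \in U} \frac12\|x\|^2 + \frac12(\xi + \frac{11}{2})^2$;
\item[(b)] $1/(2\sqrt{T})$, for the linear problem $\min\{\xi : (x,\xi) \in U,\ x \in E_0\}$.
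\end{itemize}
\end{proposition}

\begin{proof}
Take $s = 1/(4T)$ for (a) and $s = 1/\sqrt{T}$ for (b), and let $\eta = \tau/32 \geqslant 1/(1024\,T^2)$. With $g = g_{N-1}$, define
$$
U = \big\{(x,\xi) : \ g(x) - \tfrac92 \leqslant \xi \leqslant \tfrac92 - g(-x)\big\}.
$$
This set is closed, convex and symmetric. By Prop.~\ref{prop:shape}(a), its fiber over $x$ is nonempty exactly when $\|x\| \leqslant 3$. For such $x$, we have $-\frac14 \leqslant -g^\ast(0) \leqslant g(x) \leqslant \frac14 + 3\|x\|$. Hence $U$ lies between the balls of radii $1$ and $6$.

Near a point $(x,\xi) \neq 0$, the gauge $\Omega$ of $U$ is determined by the values of $g$ within distance $4\eta$ of ${\rm span}(x)$. For $a \geqslant 0$, Eq.~(\ref{eq:huber}) with $g$ and $g^\ast$ exchanged gives
$$
\Omega^\ast(y,-a) = \max_{\|x\| \leqslant 3} \big\{ x^\top y + a\big(\tfrac92 - g(x)\big) \big\} =
\begin{cases} 3\|y\| & \text{if } \|y\| \geqslant 3a,\\ a\big(\tfrac92 + g^\ast(y/a)\big) & \text{otherwise.}\end{cases}
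$$
Since $\Omega^\ast$ is even, it is determined near any $(y,\zeta) \neq 0$ by the values of $g^\ast$ within distance $4\eta$ of ${\rm span}(y)$. The algorithm can thus be simulated with the rounds used in the proof of Prop.~\ref{prop:general}, with $m=1$. Consequently Eq.~(\ref{eq:two}) holds with probability at least $9/10$, with $z$ equal to the component $x$ of the output.

A feasible output then satisfies $\xi + \frac92 \geqslant \frac{s}{4} + c_{N-2}^\top x$, whereas the point $(c_{N-1}, -\frac92 - \frac{s}{4})$ is feasible for both problems. In (b), $c_{N-2}^\top x = 0$, so the error is at least $s/2$. In (a), the inequality $\frac12(1+r)^2 \geqslant \frac12 + r$ shows that the output has value at least $\frac12 + \frac{s}{4} - \frac{s^2T}{2}$. The other point has value at most $\frac12(1-\frac{s}{4})^2 + \frac{s^2T}{2}$. The difference is at least $\frac{s}{2} - \frac{s^2}{32} - s^2T \geqslant \frac{1}{17T}$.
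\end{proof}

Both orders are attained with one oracle: use the conditional gradient method for (a), and the subgradient method on $x \mapsto \Omega(x,-1)$ over $E_0$, followed by a rescaling, for (b).

It remains to prove the lemma used above. It is the standard random rotation argument~\cite{nem94,woodworth}, written for subspaces.

\begin{lemma}
\label{lemma:hide}
Let $N \geqslant 2t+2$ be even, $\eta \in (0,1)$ and $n \geqslant n_0(N,M,m,\eta)$. Consider an oracle that depends on an orthonormal family $v_1,\dots,v_N$ with $v_k \in E_{k \bmod 2}$. Assume that, for each $u \in \{1,\dots,t\}$, its answer for a subspace $V$ equals $A_u(V,v_1,\dots,v_{2u+1})$ whenever $\|P_{2u}\Pi_V\| \leqslant \eta$, for some fixed function $A_u$. Then, for every randomized algorithm that names $M$ subspaces of dimension at most $m$ in each of $t$ rounds, there is a family for which the output $z$ satisfies $\|P_{2t+2}z\| \leqslant \eta\|z\|$ with probability at least $9/10$. For deterministic algorithms, $n \geqslant mMt + N$ is enough.
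\end{lemma}

\begin{proof}
Fix the seed. Draw $(v_2,v_4,\dots)$ and $(v_1,v_3,\dots)$ as independent uniform orthonormal families in $E_0$ and $E_1$. Consider the fictitious run in which round $u$ is always answered by $A_u$, with the algorithm defined arbitrarily on inconsistent answers. Treat the span of its output as a subspace named in round $t+1$.

The subspaces of round $u$ depend only on $v_1,\dots,v_{2u-1}$. Given these vectors, each $v_j$ with $j \geqslant 2u$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. For $v$ uniform on the unit sphere in dimension $d$ and $\|a\| \leqslant 1$, we have $\mathbb{P}(|a^\top v| \geqslant \varepsilon) \leqslant 2e^{-d\varepsilon^2/2}$ \cite[Lemma 2.2]{ball}. Apply this with $\varepsilon^2 = \eta^2/(mN)$ to each such $v_j$ and to each vector of an orthonormal basis of each named subspace. There are at most $mMN^2/2$ pairs. So all these inner products are at most $\varepsilon$ in absolute value, except with probability
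$$
mMN^2 \exp\Big(-\frac{(n-N)\eta^2}{2mN}\Big) \leqslant \frac{1}{10}.
$$
On the good event, bounding the operator norm by the Frobenius norm gives $\|P_{2u}\Pi_V\| \leqslant \eta$ for every subspace of every round $u \leqslant t+1$. By induction on $u$, the true run then coincides with the fictitious one, and round $t+1$ gives the claim on $z$. Averaging over the seed and using Fubini's theorem yields a fixed family.

For a deterministic algorithm, choose $v_1$ arbitrarily. In round $u$ of the fictitious run, choose $v_{2u}$ and $v_{2u+1}$ orthogonal to all subspaces named so far. At the end, choose the remaining vectors orthogonal to these subspaces and to the output. Each choice is subject to at most $mMt + N/2 < n$ linear constraints, and all the products $P_{2u}\Pi_V$ vanish.
\end{proof}

\section{Discussion}

We close with some consequences of these bounds and with the questions they leave open.
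\begin{itemize}
\item[--] \textbf{Line search and certificates}: The adaptive step size of~\cite{bach}, exact dual line search and simplicial methods all use information on $f^\ast$ that subgradients of $f$ do not provide. By Prop.~\ref{prop:strong}, no use of this information changes the order of the worst-case primal error, dual error or duality gap.

\item[--] \textbf{What makes a proximal step useful}: For $D = B/\mu$, a single proximal step with $\gamma = 1/\mu$ solves our strongly convex instances. Steps with $\gamma\mu \leqslant 1/(1024\,T^2)$ give no acceleration, even when combined with exact minimization of $f$ and of its linear perturbations.

\item[--] \textbf{When two oracles help}: Primal calls are efficient for large $\mu$ and dual calls for small $\mu$. Under a ball constraint, $\mu$ is an unknown Lagrange multiplier, and the two worst cases occur for different values of it. This is the source of the polynomial gain in Appendix~\ref{app:nonstrongly}. We do not know whether the logarithm in that upper bound is needed.

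\item[--] \textbf{Other regimes}: All our bounds are Euclidean and high-dimensional. We have not determined whether both oracles together can beat cutting-plane methods when $t$ is much larger than $p$. Subspaces of dimension proportional to $p$ are not covered either.
\end{itemize}

\appendix

\section{Non-strongly convex case}
\label{app:nonstrongly}

We now minimize $f \in \F(B,D)$ over a known compact convex set $K$, so that $h = I_K$. An infeasible output has infinite error. If $K$ contains the origin and lies in the ball of radius $\delta$ around it, the projected subgradient method has error at most $B\delta/\sqrt{t}$ after $t$ primal calls~\cite{ny,nesterov}, and \cite[Appendix A]{bach} gives duality gaps of the same order. Whether the conjugate helps depends on $K$.

\begin{proposition}[No gain on a subspace]
\label{prop:section}
Let $K = \{x \in E_0 : \|x\| \leqslant D\}$. With $\eta = 1/(256\,T^{3/2})$ and $n \geqslant n_0(2T,M,m,\eta)$, the conclusions of Prop.~\ref{prop:general} hold with the lower bound $BD/(32\sqrt{T})$.
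\end{proposition}

\begin{proof}
The function $h^\ast$ vanishes on $E_1$. Hence $\omega(1/4) = 0$, and we take $\theta = 1/4$.
\end{proof}

\begin{proposition}[Optimal rate on a ball]
\label{prop:ball}
Let $K = \{x \in \rb^p : \|x\| \leqslant \delta\}$ with $0<\delta \leqslant D/4$.
\begin{itemize}
\item[(a)] Let $\theta = \min\{\delta/D, 1/(24\sqrt{T})\}$, $\eta = \theta/(64\,T^{3/2})$ and $p > 2n_0(2T,M,m+1,\eta)$. For every randomized algorithm with $t$ rounds of type $(M,m,\eta)$, there is $f \in \F(B,D)$ on which the error is, with probability at least $9/10$, at least
$$\min\Big\{\frac{B\delta}{16\sqrt{T}},\ \frac{BD}{384\,T}\Big\}.$$
\item[(b)] A deterministic algorithm with at most $t$ calls, primal or dual, has error at most $32\,BD\lceil 2\log_2 t\rceil/t$ on every $f \in \F(B,D)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We move the hard instance next to the boundary of $K$. Let $e$ be a unit vector orthogonal to $E_0$ and $E_1$, and set $\beta = B\delta/D$ and $\delta' = (\delta^2 - \theta^2D^2)^{1/2}$. Consider
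$$
f(x) = f_{N-1}(x - \delta' e) - \beta e^\top(x - \delta' e).
$$
Since $\beta \leqslant B/4$ and $\delta' \leqslant D/4$, the bounds stated after Eq.~(\ref{eq:instance}) show that $f \in \F(B,D)$. A query $V$ for $f$ is simulated by the query $V + \rb e$ for $f_{N-1}$. Up to translation, minimizing $f$ over $K$ is minimizing $f_{N-1} + \tilde h$, where $\tilde h(x) = I_K(x + \delta' e) - \beta e^\top x$. For $x$ and $y$ as in the definition of $\omega(\theta)$, we have $\tilde h(x) = 0$ and
$$
\tilde h^\ast(-y) = \delta\sqrt{\beta^2 + \|y\|^2} - \beta\delta' \leqslant \frac{\delta\theta^2B^2}{2\beta} + \frac{\beta\theta^2D^2}{\delta} = \frac32\theta^2BD \leqslant \frac{\theta BD}{16\sqrt{T}} .
$$
Prop.~\ref{prop:general} applied to $\tilde h$ gives an error of at least $\theta BD/(16\sqrt{T})$.

(b) We use bisection on the Lagrange multiplier. Let $J = \lceil 2\log_2 t\rceil$, $L = \lfloor t/J\rfloor$, $\varepsilon = 16BD/(L+1)$ and $f_K = \min_K f$. It suffices to reach error $2\varepsilon$. If $L=0$, the origin does so. Otherwise, for any $\mu>0$, the recursion of Prop.~\ref{prop:strong}(b) finds in $L$ calls a point $x$ such that
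\begin{equation}
\label{eq:lagrange}
f(x) \leqslant f_K + \frac{\mu}{2}\big(\delta^2 - \|x\|^2\big) + \varepsilon .
\end{equation}
The pair $(\mu_+,x_+) = (B^2/(2\varepsilon),0)$ satisfies Eq.~(\ref{eq:lagrange}), because $f(0) - f_K \leqslant B\delta \leqslant B^2\delta^2/(4\varepsilon) + \varepsilon$. Start from this pair and from $\mu_- = 0$, and repeat the following $J$ times. Compute $x$ for $\mu = (\mu_- + \mu_+)/2$. Store $(\mu,x)$ as $(\mu_+,x_+)$ if $\|x\| \leqslant \delta$, and as $(\mu_-,x_-)$ otherwise.

At the end, $(\mu_+ - \mu_-)\delta^2/2 = 2^{-J}B^2\delta^2/(4\varepsilon) \leqslant \varepsilon$, since $2^J \geqslant t^2$ and $B\delta/\varepsilon \leqslant t$. If $\mu_-$ is still zero, $x_+$ has error at most $2\varepsilon$. Otherwise, choose $\alpha \in [0,1]$ with $\alpha\|x_-\|^2 + (1-\alpha)\|x_+\|^2 = \delta^2$. The point $\alpha x_- + (1-\alpha)x_+$ belongs to $K$. By convexity and Eq.~(\ref{eq:lagrange}), its error is at most
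$\varepsilon + \frac12(\mu_+ - \mu_-)(1-\alpha)(\delta^2 - \|x_+\|^2) \leqslant 2\varepsilon$.
\end{proof}

Finally, we show that neither oracle achieves this rate alone. The classical function is enough here, and part (a) is the bound of~\cite{ny}, adapted to our class.

\begin{proposition}[One oracle on a ball]
\label{prop:one}
Let $K$ be as in Prop.~\ref{prop:ball}, and let $p$ be large enough in terms of $t$ and $D/\delta$. Consider a randomized algorithm that receives values and subdifferentials at $t$ adaptively chosen points. There is $f \in \F(B,D)$ on which its error is, with probability at least $9/10$, at least
\begin{itemize}
\item[(a)] $B\delta/(8\sqrt{T})$, if it only queries $f$;
\item[(b)] $\min\{B\delta/40,\ BD^2/(640\,\delta T)\}$, if it only queries $f^\ast$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof, $N = 4T$, $\tau>0$ is a small parameter, $\eta = \tau/10$, and $\psi(z) = \max_{k \leqslant N}\{v_k^\top z - k\tau\}$. On the open set $\{\|P_k z\| < \tau/2\}$, the pieces of index larger than $k$ are inactive. In both instances below, the answers depend on $\psi$ only near points with $\|z\| \leqslant 4$. So Lemma~\ref{lemma:hide} applies with $M = m = 1$, and we may assume that the output $x \in K$ satisfies $\|Px\| \leqslant \eta\delta$, where $P = P_{2t+2}$.

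(a) Let $f(x) = B\delta\max\{\frac12\psi(x/\delta),\ \|x/\delta\| - 2\}$. It equals $B(\|x\| - 2\delta)$ for $\|x\| \geqslant 4\delta$, and hence belongs to $\F(B,D)$. Its value at $-\delta N^{-1/2}\sum_k v_k \in K$ is at most $-B\delta/(2\sqrt{N})$. Its value at the output is at least $-B\delta(\eta + N\tau)/2$. The claim follows for $\tau$ small enough.

(b) Let $\Delta = \min\{D/2, \delta\sqrt{N}\}$, and let $e$ be a unit vector orthogonal to $E_0$ and $E_1$. Define $f$ through $f^\ast(y) = 2\delta e^\top y + B\Delta\,\psi(y/B) + I_{\{\|y\| \leqslant B\}}(y)$. Since $2\delta + \Delta \leqslant D$, we have $f \in \F(B,D)$. With $S = 2\delta e + \Delta\,{\rm conv}(v_1,\dots,v_N)$,
$$
B\dist(\cdot,S) \leqslant f \leqslant B\dist(\cdot,S) + N\tau B\Delta .
$$
Let $w = 2\delta e + \frac{\Delta}{N}\sum_k v_k \in S$. Then $4\delta^2 \leqslant \|w\|^2 \leqslant 5\delta^2$ and $\|Pw\|^2 \geqslant \Delta^2/(2N)$. The point $\delta w/\|w\| \in K$ is within distance $\|w\| - \delta$ of $S$. Since $w^\top w' = \|w\|^2$ for all $w' \in S$, the output satisfies
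$$
\dist(x,S) \geqslant \|w\| - \frac{w^\top x}{\|w\|} \geqslant \|w\| - \delta\sqrt{1 - \frac{\|Pw\|^2}{\|w\|^2}} - \eta\delta \geqslant \|w\| - \delta + \frac{\Delta^2}{20N\delta} - \eta\delta .
$$
For $\tau$ small enough, the error is at least $B\Delta^2/(40N\delta)$, which is the stated bound.
\end{proof}

For example, take $t \geqslant 256$ and $D = \delta t^{1/4}$. By Prop.~\ref{prop:one}, either oracle alone leaves an error of order at least $B\delta\, t^{-1/2}$. By Prop.~\ref{prop:ball}, the optimal error with both is of order $B\delta\, t^{-3/4}$, up to a factor $\log t$.

\end{document}
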